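\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\rk}{\eta_{\rm rk}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Rank-preserving eigenvalue backward errors\\ for rational matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the backward error of an approximate eigenvalue of $\sum_p z^pA_p+\sum_j w_j(z)E_j$ when perturbations may not increase the ranks of the matrices $E_j$. If no symmetry is imposed, we obtain an exact formula for one rational term and, for any number of terms, an eigenvalue optimization problem that determines the error within a factor $4$. Approximating this error within any constant factor below $\sqrt{8/(4+\pi)}\approx1.058$ is NP-hard. For ten symmetry structures we obtain computable bounds that differ by a factor of at most $8$, provided that the error is at most half the smallest nonzero singular value of the $E_j$. Exact computation is NP-hard for the symmetric and Hermitian structures.
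\end{abstract}

\section{Introduction}

We consider the rational eigenvalue problem $G(z)x=0$ for an $n\times n$ \emph{rational matrix polynomial} (RMP)
\begin{equation}\label{rmp}
G(z)=\sum_{p=0}^d z^pA_p+\sum_{j=1}^k w_j(z)E_j,
\end{equation}
where the $w_j$ are scalar rational functions. Prajapati and Sharma~\cite{PS22} studied the smallest change of the coefficients that turns a given $\lambda\in\C$ into an eigenvalue, both without restrictions and under ten symmetry structures.

In one of their motivating applications, the vibration of fluid-solid structures, the matrices $E_j$ have low rank. Their perturbations need not respect these ranks, and raising a rank can create eigenvalues that have no counterpart in the original problem.

\begin{example}\label{ex:intro}
The only eigenvalue of $G(z)=I_2+z^{-1}\diag(1,0)$ is $-1$. Nevertheless, every $\lambda\ne0$ has backward error at most $|\lambda|$, because $\diag(1,0)$ may be replaced by $\diag(1,-\lambda)$. If the rank may not increase, then the backward error exceeds $1/4$ for all $0<|\lambda|\le1/2$; see Section~\ref{sec:compare}.
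\end{example}

The point $0$ in this example is the spurious eigenvalue that appears when the denominator is cleared, and the unrestricted backward error accepts every number close to it. We therefore ask how far $G$ is from an RMP that has the eigenvalue $\lambda$ and whose rational terms have no larger ranks, and whether this distance can be computed.

The closest earlier work is that of Gnazzo and Robol~\cite[Section 3.3]{GR}. They impose fixed ranks on the coefficients of a nonlinear eigenvalue problem and obtain upper bounds by Riemannian optimization, in the Frobenius norm and with the eigenvectors prescribed. Here the eigenvector is free, and this is the source of the difficulty. Backward errors for realizations of rational matrices are studied in~\cite{Beh,LPSB,PS24}. They keep the state dimension fixed, but they measure changes in a chosen realization rather than in the $E_j$. The formulas in~\cite{PS22} follow the approach of Bora, Karow, Mehl and Sharma~\cite{BKMS}, which treats linear structures. To our knowledge, neither constant-factor bounds nor complexity results were available for the eigenvalue backward error under rank constraints.

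Section~\ref{sec:prelim} contains the definitions and a mapping theorem with a rank constraint. Sections~\ref{sec:one} and~\ref{sec:many} treat perturbations without symmetry. We give an exact formula for $k=1$, and for every $k$ a formula that is correct within a factor $4$, whatever the dimension, the ranks and the size of the error. In Section~\ref{sec:hard} we show that a constant loss is unavoidable for polynomial-time algorithms unless ${\rm P}={\rm NP}$, and that exact computation is also hard for symmetric and Hermitian RMPs. Section~\ref{sec:sym} gives two-sided bounds for all ten structures of~\cite{PS22}. They match up to an absolute constant when the error is at most half the smallest nonzero singular value of the $E_j$. Section~\ref{sec:compare} compares the different backward errors.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|x\|_1=\sum_i|x_i|$. The singular values of $E$ are $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$, its range is $\ran E$, and its Moore--Penrose inverse is $E^+$. The standard unit vectors are $e_1,\dots,e_n$. A Hermitian form is identified with its matrix in an orthonormal basis.

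\section{Preliminaries}\label{sec:prelim}

We assume that $r_j:=\rank E_j\ge1$ for all $j$ and that $\lambda$ is not a pole of any $w_j$. We also assume that $G(\lambda)$ is nonsingular, since otherwise all backward errors vanish. We abbreviate
\[
w_j=w_j(\lambda),\qquad P=\sum_{p=0}^d\lambda^pA_p,\qquad
\ell=\|(1,\lambda,\dots,\lambda^d)\|,\qquad \sigma=\min_j\sigma_{r_j}(E_j).
\]
As in~\cite{PS22}, a perturbation is a tuple $\Delta G=(\Delta A_0,\dots,\Delta A_d,\Delta E_1,\dots,\Delta E_k)$, with
\[
\Delta G(\lambda)=\sum_p\lambda^p\Delta A_p+\sum_jw_j\Delta E_j,\qquad
\nrm{\Delta G}^2=\sum_p\|\Delta A_p\|^2+\sum_j\|\Delta E_j\|^2 .
\]

\begin{definition}
Let $\mathbb S$ be a real subspace of $(\C^{n\times n})^{d+k+1}$ that contains the coefficient tuple of $G$. The \emph{rank-preserving eigenvalue backward error} is
\[
\rk^{\mathbb S}(G,\lambda)=\min\big\{\nrm{\Delta G}:\ \Delta G\in\mathbb S,\ \det(G(\lambda)-\Delta G(\lambda))=0,\ \rank(E_j-\Delta E_j)\le r_j\ \forall j\big\}.
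\]
The same minimum without the rank conditions is denoted by $\eta^{\mathbb S}(G,\lambda)$. We omit $\mathbb S$ when it is the whole space.
\end{definition}

The feasible set is closed and contains the coefficient tuple of $G$, so the minimum exists. From~\cite[Section 2]{PS22} we have
\begin{equation}\label{unres}
\eta(G,\lambda)=\frac{\sigma_n(G(\lambda))}{(\ell^2+\sum_j|w_j|^2)^{1/2}}.
\end{equation}

Following~\cite{BKMS,PS22}, we begin with a mapping problem. Its solution is a short consequence of Parrott's theorem~\cite{Par}: if one block of a $2\times2$ block matrix is free, then the least possible norm is the larger of the norms of the prescribed block row and block column. See~\cite{SR} for related rank-constrained approximation problems. For $E\in\C^{n\times n}$ of rank $r\ge1$, put $\delta_E(0)=0$ and
\begin{equation}\label{delta}
\delta_E(v):=\sigma_r\big((I-vv^+)E\big)=\min_{0\ne y\in\ran E^*,\ \alpha\in\C}\frac{\|Ey-\alpha v\|}{\|y\|}\qquad(v\ne0).
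\end{equation}

\begin{theorem}\label{thm:map}
Let $x,v\in\C^n$ with $\|x\|=1$. Then
\[
\min\{\|\Delta\|:\ \rank(E-\Delta)\le r,\ (E-\Delta)x=v\}=\max\{\|Ex-v\|,\delta_E(v)\}.
\]
\end{theorem}

\begin{proof}
Every admissible $\Delta$ satisfies $\|\Delta\|\ge\|Ex-v\|$. If $v=0$, then $\Delta=Exx^*$ attains this bound.

Let $v\ne0$. Since $v\in\ran(E-\Delta)$, the matrix $(I-vv^+)(E-\Delta)$ has rank at most $r-1$. Hence $\|\Delta\|\ge\delta_E(v)$. Conversely, let $Q$ be the orthogonal projector whose kernel is spanned by $v$ and $r-1$ leading left singular vectors of $(I-vv^+)E$. Then $\|QE\|=\delta_E(v)$. The conditions $Q\Delta=QE$ and $\Delta x=Ex-v$ prescribe a block row and a block column of $\Delta$, and they are compatible because $Qv=0$. Parrott's theorem gives a solution of the stated norm, and $Q(E-\Delta)=0$ gives the rank bound.
\end{proof}

Given a unit vector $x$ and $f\in\C^n$, the least value of $\sum_p\|\Delta A_p\|^2$ subject to $\sum_p\lambda^p\Delta A_px=f$ is $\|f\|^2/\ell^2$. It is attained by $\Delta A_p=\bar\lambda^pfx^*/\ell^2$. We thus obtain the following reformulation.

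\begin{corollary}\label{cor:var}
With $x$ ranging over unit vectors and $v_1,\dots,v_k$ over $\C^n$,
\[
\rk(G,\lambda)^2=\min_{x,v_1,\dots,v_k}\Big\{\ell^{-2}\Big\|Px+\sum_jw_jv_j\Big\|^2+\sum_j\max\{\|E_jx-v_j\|,\delta_{E_j}(v_j)\}^2\Big\}.
\]
\end{corollary}

We will use three known facts about Hermitian forms on a complex space. The first is the minimax theorem, the second is the complex S-lemma of Fradkov and Yakubovich (see~\cite{BE}), and the third is due to Huang and Zhang~\cite{HZ}.

\begin{theorem}\label{thm:forms}
Let $F_0,\dots,F_m$ be Hermitian matrices of the same size, $m\ge2$.
\begin{enumerate}
\item[\rm(i)] If no nonnegative combination of the $F_i$ is positive definite, then there is a nonzero $X\succeq0$ with $\tr(F_iX)\le0$ for all $i$.
\item[\rm(ii)] Suppose that the forms $F_1,F_2$ are both negative at some vector. Then $F_0$ is nonnegative wherever $F_1,F_2$ are both nonpositive if and only if $F_0+t_1F_1+t_2F_2\succeq0$ for some $t_1,t_2\ge0$.
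\item[\rm(iii)] Every $X\succeq0$ of rank $q\ge1$ can be written as $\sum_{l=1}^qu_lu_l^*$ with $u_l^*F_iu_l=\tr(F_iX)/q$ for $i=1,2$ and all $l$.
\end{enumerate}
\end{theorem}

\section{One rational term}\label{sec:one}

For $k=1$ and a fixed bound on $\|\Delta E_1\|$, the rank condition is a single Hermitian inequality. This leads to an exact formula.

\begin{theorem}\label{thm:one}
Let $k=1$, $E=E_1$ and $w=w_1(\lambda)$. Then
\[
\rk(G,\lambda)^2=\inf_{\epsilon>0}\big\{\epsilon^2+\rho(\epsilon)/\ell^2\big\},
\]
where $\rho(\epsilon)=\max\{0,\sigma_n(G(\lambda))-|w|\epsilon\}^2$ for $\epsilon\ge\sigma$. For $\epsilon<\sigma$, $\rho(\epsilon)$ is the supremum of the $\mu\in\R$ for which there are $t_1,t_2\ge0$ with
\[
\begin{bmatrix}P^*P-\mu I&wP^*\\ \bar wP&|w|^2I\end{bmatrix}
+t_1\begin{bmatrix}E^*E-\epsilon^2I&-E^*\\-E&I\end{bmatrix}
+t_2\begin{bmatrix}0&0\\0&(\epsilon^2I-EE^*)^{-1}\end{bmatrix}\succeq0 .
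\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:var}, it suffices to show that $\rho(\epsilon)$ is the minimum of $\|Px+wv\|^2$ subject to $\|x\|=1$, $\|Ex-v\|\le\epsilon$ and $\delta_E(v)\le\epsilon$. Taking $\alpha=0$ in~\eqref{delta} gives $\delta_E(v)\le\sigma$. Thus the last constraint is void for $\epsilon\ge\sigma$, and the claim follows in that case.

Let $\epsilon<\sigma$. A quotient in~\eqref{delta} can then be at most $\epsilon$ only if $\alpha\ne0$. Consequently $\delta_E(v)\le\epsilon$ if and only if
\[
0\ge\min_{y\in\ran E^*}\big(\|Ey-v\|^2-\epsilon^2\|y\|^2\big)=\epsilon^2v^*(\epsilon^2I-EE^*)^{-1}v .
\]
The equality follows from the singular value decomposition of $E$, and the equivalence also holds for $v=0$. The two inequality constraints therefore say that the forms multiplying $t_1$ and $t_2$ are nonpositive at $(x,v)$. Both forms are negative at $(x,Ex)$ if $Ex\ne0$, and the first is nonpositive at $(0,v)$ only if $v=0$. Theorem~\ref{thm:forms}(ii) completes the proof.
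\end{proof}

\section{Any number of rational terms}\label{sec:many}

For general $k$, Corollary~\ref{cor:var} involves $k$ separate error levels. We show that they can be combined at the price of an absolute constant. On the space
\[
\mathcal U=\C^n\times\ran E_1^*\times\cdots\times\ran E_k^*
\]
of dimension $n+\sum_jr_j$, with elements $u=(x,y_1,\dots,y_k)$, define
\begin{equation}\label{fg}
f=Px+\sum_jw_jE_jy_j,\qquad g_j=E_j(x-y_j),\qquad
\nu^2=\ell^2\|x\|^2+\sum_j|w_j|^2\|y_j\|^2,
\end{equation}
and $\|g\|^2=\sum_j\|g_j\|^2$. For $\gamma>0$ and $t\in[0,\infty)^k$, consider the Hermitian forms
\[
D_\gamma=\|f\|^2+\gamma\|g\|^2,\qquad
J_{\gamma,t}=\nu^2+\gamma\|x\|^2+\sum_jt_j\big(\|x\|^2-\|y_j\|^2\big).
\]
If $f$ and all $g_j$ vanish, then $G(\lambda)x=0$ and hence $u=0$. Thus $D_\gamma$ is positive definite.

We need two lemmas. The first uses the direct rotation between two subspaces~\cite{DK}.

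\begin{lemma}\label{lem:rot}
Let $\rank E'\le\rank E=r$, $\epsilon=\|E-E'\|$ and $\|x\|=1$. There is $y\in\ran E^*$ with
\[
\|y\|\le1,\qquad \|E(x-y)\|\le\sqrt2\,\epsilon,\qquad \|Ey-E'x\|\le\sqrt2\,\epsilon\|y\| .
\]
\end{lemma}

\begin{proof}
Choose $V,W\in\C^{n\times r}$ with orthonormal columns such that $E=EVV^*$ and $E'=E'WW^*$. After multiplying $W$ by a unitary matrix, $C=V^*W$ is Hermitian and $0\preceq C\preceq I$. Put $y=VW^*x$, so that $\|y\|=\|W^*x\|\le1$. We have $E(x-y)=EV(V-W)^*x$ and
\[
(V-W)^*(V-W)=2(I-C)\preceq2(I-C^2)=2V^*(I-WW^*)V.
\]
Hence
\[
\|E(x-y)\|\le\sqrt2\,\|E(I-WW^*)\|=\sqrt2\,\|(E-E')(I-WW^*)\|\le\sqrt2\,\epsilon .
\]
The matrix $Y=(V+W)(I+C)^{-1}$ satisfies $V^*Y=W^*Y=I$ and $Y^*Y=2(I+C)^{-1}\preceq2I$. The last estimate now follows from $Ey-E'x=(E-E')YW^*x$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $u$ be a circularly symmetric complex Gaussian vector, and let $Q_1,Q_2$ be positive semidefinite Hermitian forms with $\Ex Q_1(u)=\Ex Q_2(u)=c$. Then $\Ex\min\{Q_1(u),Q_2(u)\}\ge c/2$.
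\end{lemma}

\begin{proof}
Let $X=\Ex uu^*$ and let $\mu_i$ be the eigenvalues of $X^{1/2}(Q_1-Q_2)X^{1/2}$. Their positive and negative parts satisfy $\sum_i\mu_i^+=\sum_i\mu_i^-=:m\le c$. The variable $Q_1(u)-Q_2(u)$ has the law of $\sum_i\mu_i\xi_i$, where the $\xi_i$ are independent exponential variables of mean one. If $m>0$, this sum equals $m^{-1}\sum_{i,j}\mu_i^+\mu_j^-(\xi_i-\xi_j)$. Since $\Ex|\xi_i-\xi_j|=1$ for $i\ne j$, we get $\Ex|Q_1(u)-Q_2(u)|\le m\le c$, which also holds if $m=0$. Now use $2\min\{a,b\}=a+b-|a-b|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be an RMP of the form~\eqref{rmp} with $G(\lambda)$ nonsingular, and let
\[
\widehat\lambda=\inf_{\gamma>0,\ t_1,\dots,t_k\ge0}\lambda_{\max}\big(D_\gamma^{-1}J_{\gamma,t}\big).
\]
Then
\[
\frac1{\sqrt{2\widehat\lambda}}\ \le\ \rk(G,\lambda)\ \le\ \frac4{\sqrt{2\widehat\lambda}} .
\]
\end{theorem}

\begin{proof}
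Take an optimal perturbation and a unit null vector $x$ of $G(\lambda)-\Delta G(\lambda)$. Apply Lemma~\ref{lem:rot} to $E_j$ and $E_j'=E_j-\Delta E_j$ to obtain $y_j$. Then $\|g\|\le\sqrt2\,\rk$. Moreover
\begin{equation}\label{fres}
f=\sum_p\lambda^p\Delta A_px+\sum_jw_j(E_jy_j-E_j'x),
\end{equation}
so the Cauchy--Schwarz inequality gives $\|f\|\le\sqrt2\,\rk\nu$. As $\|y_j\|\le\|x\|$, we obtain $D_\gamma(u)\le2\rk^2J_{\gamma,t}(u)$ for all $\gamma$ and $t$. This proves that $\widehat\lambda>0$ and gives the lower bound.

For the upper bound we use Gaussian rounding, a standard device for semidefinite relaxations; see, e.g.,~\cite{LSTZ}. Put $\epsilon=\widehat\lambda^{-1/2}$ and consider the forms
\begin{equation}\label{forms}
\|f\|^2-\epsilon^2\nu^2,\qquad \|g\|^2-\epsilon^2\|x\|^2,\qquad \|y_j\|^2-\|x\|^2\quad(j=1,\dots,k).
\end{equation}
If a nonnegative combination of them were positive definite, so would be one with positive coefficients. After scaling, it would read $D_\gamma-\epsilon^2J_{\gamma,t}\succ0$, contrary to the definition of $\widehat\lambda$. By Theorem~\ref{thm:forms}(i), there is therefore a circularly symmetric Gaussian vector $u\in\mathcal U$, with nonzero covariance, for which all forms in~\eqref{forms} have nonpositive mean. The last $k$ forms show that $\Ex\|x\|^2>0$, and we scale so that $\Ex\|x\|^2=1$.

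Let $c_j=\Ex\|y_j\|^2\le1$ and $N=\Ex\nu^2=\ell^2+\sum_j|w_j|^2c_j$, and define
\[
\psi(u)=\ell^2\|x\|^2+\sum_j|w_j|^2\min\{c_j\|x\|^2,\|y_j\|^2\}\le N\|x\|^2 .
\]
Lemma~\ref{lem:gauss} gives $\Ex\psi\ge N/2$. Hence
\[
\Ex\big(\|f\|^2+N\|g\|^2\big)\le2\epsilon^2N\le4\epsilon^2\,\Ex\psi .
\]
Since $x\ne0$ almost surely, there is a vector $u$ with $x\ne0$ and $\|f\|^2+N\|g\|^2\le4\epsilon^2\psi$. By homogeneity we may take $\|x\|=1$. Then $\psi\le N$, so
\begin{equation}\label{rounded}
\|f\|^2/\psi+\|g\|^2\le4\epsilon^2 .
\end{equation}

Put $m_j=\min\{\sqrt{c_j},\|y_j\|\}$, so that $\psi=\ell^2+\sum_j|w_j|^2m_j^2$, and set
\[
\Delta A_p=\bar\lambda^pfx^*/\psi,\qquad v_j=E_jy_j-\bar w_jm_j^2f/\psi .
\]
Then $(P-\sum_p\lambda^p\Delta A_p)x+\sum_jw_jv_j=0$. From $m_j\le1$, $m_j\le\|y_j\|$ and~\eqref{delta} we get
\[
\|E_jx-v_j\|\le\|g_j\|+|w_j|m_j\|f\|/\psi,\qquad \delta_{E_j}(v_j)\le|w_j|m_j\|f\|/\psi .
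\]
(If $y_j=0$, then $v_j=0$ and the second estimate is trivial.) Theorem~\ref{thm:map} supplies $\Delta E_j$ with $\rank(E_j-\Delta E_j)\le r_j$, $(E_j-\Delta E_j)x=v_j$ and $\|\Delta E_j\|\le\|g_j\|+|w_j|m_j\|f\|/\psi$. The resulting perturbation is feasible. By the triangle inequality and~\eqref{rounded},
\[
\nrm{\Delta G}\le\|g\|+\|f\|/\sqrt\psi\le2\sqrt2\,\epsilon=4\big/\sqrt{2\widehat\lambda}.\qedhere
\]
\end{proof}

\begin{remark}
The inequality $\widehat\lambda<c$ holds exactly when $cD_\gamma-J_{\gamma,t}\succ0$ for some $\gamma>0$ and $t\ge0$. This is a linear matrix inequality of order $n+\sum_jr_j$ in $k+1$ scalar unknowns. Hence $\widehat\lambda$ can be found by semidefinite programming and bisection.
\end{remark}

\section{Hardness}\label{sec:hard}

We now show that the loss of a constant in Theorem~\ref{thm:main} cannot be avoided by a polynomial-time method unless ${\rm P}={\rm NP}$. To approximate a number $b$ within a factor $c$ means to compute $a$ with $a\le b\le ca$. We use the following result of Bri\"et, Regev and Saket.

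\begin{theorem}[\cite{BRS}]\label{thm:brs}
Fix $\tau_0\in(\sqrt{2/\pi},1)$. Given a rational basis of a subspace $\mathcal H\subseteq\R^n$, it is NP-hard to distinguish between the cases
\begin{enumerate}
\item[\rm(a)] $\mathcal H$ contains a vector $\theta\in\{-1,1\}^n$;
\item[\rm(b)] $\|x\|_1\le\tau_0\sqrt n\,\|x\|$ for all $x\in\mathcal H$.
\end{enumerate}
\end{theorem}

This is the gap established by Lemmas 3.2, 3.3 and 4.1 in the arXiv version of~\cite{BRS}. Our $\mathcal H$ is the range of the operator $\mathcal F$ constructed there, which preserves $L_2$ norms and maps a satisfying labelling to a $\pm1$-valued function.

\begin{theorem}\label{thm:hard}
Consider RMPs with real rational data, $d=0$, $\lambda=0$ and $r_1=\dots=r_k=1$, where $n$ and $k$ are part of the input.
\begin{enumerate}
\item[\rm(i)] For every constant $1\le c<\sqrt{8/(4+\pi)}$, it is NP-hard to approximate $\rk(G,0)$ within a factor $c$.
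\item[\rm(ii)] Let $\mathbb S$ consist of all symmetric tuples, or of all Hermitian tuples. It is NP-hard to approximate $\rk^{\mathbb S}(G,0)$ within a factor $1+1/(10n)$, even if $k=n$ and $E_j=e_je_j^T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal H$ be as in Theorem~\ref{thm:brs}. Repeating all coordinates equally often preserves (a) and (b), so we may assume that $n$ is large. Let $\Pi$ be the orthogonal projector onto $\mathcal H$. In both parts we take $w_j(z)=\omega j/(j-z)$, so that $w_j(0)=\omega$, and we choose $A_0$ so that
\[
G(0)=I+n(I-\Pi).
\]
These data can be computed in polynomial time.

We make three preliminary observations. First, let $x\in\mathcal H+i\mathcal H$. The means over $\phi$ of $\|{\rm Re}(e^{i\phi}x)\|_1$ and $\|{\rm Re}(e^{i\phi}x)\|^2$ are $\frac2\pi\|x\|_1$ and $\frac12\|x\|^2$. In case (b) it follows that $\|x\|_1\le\tau\sqrt n\,\|x\|$, where $\tau=\pi\tau_0/\sqrt8$. We can make $\tau^2$ as close to $\pi/4$ as we wish.

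Second, a unit null vector $x\in\C^n$ of $G(0)-\Delta G(0)$ satisfies
\begin{equation}\label{null}
1+n\|x-\Pi x\|^2=x^*\Delta G(0)x .
\end{equation}
If the right-hand side is $O(1)$, then $\|x-\Pi x\|=O(n^{-1/2})$, and so in case (b)
\begin{equation}\label{l1}
\|x\|_1\le(\tau+o(1))\sqrt n .
\end{equation}

Third, let $\rank(e_ie_j^T-\Delta)\le1$ and $\|\Delta\|\le1/2$. For $a\perp e_i$ and $b\perp e_j$, the vanishing of a $2\times2$ minor gives $(e_i^T\Delta e_j-1)\,a^*\Delta b=(e_i^T\Delta b)(a^*\Delta e_j)$. Therefore
\begin{equation}\label{minor}
|a^*\Delta b|\le2\|\Delta\|^2\|a\|\|b\| .
\end{equation}

(i) Let $\omega=1$, and take as coefficients the $k=n^2$ matrices $E_{ij}=e_ie_j^T$, listed in any order.

In case (a), put $x=\theta/\sqrt n$, $\Delta A_0=0$ and
\[
\Delta E_{ij}=E_{ij}-(e_i-t\theta_jx)(e_j-t\theta_ix)^T
=t\,[\,x\ \ \theta_ie_i\,]\,[\,\theta_je_j\ \ x\,]^T-t^2\theta_i\theta_jxx^T
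\]
with $t>0$. Then $\|\Delta E_{ij}\|\le t(1+n^{-1/2})+t^2$ and
\[
\Delta G(0)=\Big(2n^{3/2}t-t^2\big(\textstyle\sum_i\theta_i\big)^2\Big)xx^T .
\]
The scalar factor equals $1$ for some $t=(1+o(1))/(2n^{3/2})$, and then $x$ is a null vector of $G(0)-\Delta G(0)$. Hence $\sqrt n\,\rk\le\frac12+o(1)$.

In case (b), suppose that $\rk\le n^{-1/2}$. Take an optimal perturbation and a unit null vector $x$, and write $\epsilon_{ij}=\|\Delta E_{ij}\|$. Splitting off the $i$th coordinate on the left and the $j$th on the right, we obtain from~\eqref{minor} that
\[
|x^*\Delta E_{ij}x|\le\epsilon_{ij}(|x_i|+|x_j|)+2\epsilon_{ij}^2 .
\]
By the Cauchy--Schwarz inequality,
\[
x^*\Delta G(0)x\le\rk+\rk\big(2n+2\|x\|_1^2\big)^{1/2}+2\rk^2=O(1).
\]
Now~\eqref{null} and~\eqref{l1} give $\sqrt n\,\rk\ge(2+2\tau^2)^{-1/2}-o(1)$. This also holds if $\rk>n^{-1/2}$. The ratio of the bounds in the two cases can be made arbitrarily close to $2/\sqrt{2+\pi/2}=\sqrt{8/(4+\pi)}$, which proves (i).

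(ii) Let $\omega=n^2$ and $E_j=e_je_j^T$ for $j=1,\dots,n$, and choose $\tau^2<4/5$.

In case (a), write $x=\theta/\sqrt n=n^{-1/2}\theta_je_j+\sqrt{1-1/n}\,b_j$ with a real unit vector $b_j\perp e_j$. Keep $A_0$, and replace $E_j$ by $(\theta_je_j-tb_j)(\theta_je_j-tb_j)^T$, where $t\ge0$. This perturbation is real symmetric and has norm at most $\sqrt n\,(t+t^2)$. Moreover
\[
x^T\Delta G(0)x=\omega\big(2t\sqrt{n-1}-t^2(n-1)\big),
\]
which equals $1=x^TG(0)x$ at $t_0=(1-\sqrt{1-1/\omega})/\sqrt{n-1}$. Since $G(0)\succ0$, the perturbed matrix is singular for some $t\le t_0$. Hence
\begin{equation}\label{yes}
2\omega\,\rk^{\mathbb S}\le1+\frac1{2n}+O(n^{-2}).
\end{equation}

In case (b), we bound the smaller number $\rk$ from below. Suppose that $\rk\le1/\omega$, take an optimal perturbation and a unit null vector $x$, and put $s_j=|x_j|^2$ and $\epsilon_j=\|\Delta E_j\|$. If $s_j\le1/2$, write $x=\sqrt{s_j}\,a+\sqrt{1-s_j}\,b$ with orthonormal $a\in\C e_j$ and $b$. The eigenvalues of $xx^*-(1-2s_j)bb^*$ on the span of $a,b$ are $s_j\pm\sqrt{s_j(1-s_j)}$, so its trace norm is $2\sqrt{s_j(1-s_j)}$. Together with~\eqref{minor}, this gives
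\[
|x^*\Delta E_jx|\le\epsilon_j\sqrt{\varphi_j}+2\epsilon_j^2,\qquad \varphi_j:=4s_j-4\min\{s_j,\tfrac12\}^2 .
\]
The same estimate is trivial for $s_j>1/2$, where $\varphi_j>1$. Consequently
\[
x^*\Delta G(0)x\le\omega\rk\Big(\sum_j\varphi_j\Big)^{1/2}+O(n^{-2})=O(1).
\]
H\"older's inequality and~\eqref{l1} yield $\sum_js_j^2\ge\|x\|_1^{-2}\ge5/(4n)$ for large $n$. Since $\sum_j\min\{s_j,\frac12\}^2\ge\min\{\frac14,\sum_js_j^2\}$, we obtain $\sum_j\varphi_j\le4-5/n$. By~\eqref{null},
\[
2\omega\,\rk^{\mathbb S}\ge2\omega\,\rk\ge1+\frac5{8n}-O(n^{-2}),
\]
and this also holds if $\rk>1/\omega$. For large $n$, the ratio of this bound to~\eqref{yes} exceeds $1+1/(10n)$.
\end{proof}

\section{Symmetry structures}\label{sec:sym}

We treat the structures of~\cite{PS22} together. Let $\star\in\{T,*\}$, and let either $p'=p$ for all $p$ or $p'=d-p$ for all $p$. Given signs $\alpha_p=\alpha_{p'}\in\{\pm1\}$ and $\kappa_j\in\{\pm1\}$, let $\mathbb S$ be the space of tuples with
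\begin{equation}\label{struct}
A_p^\star=\alpha_pA_{p'}\quad(p=0,\dots,d),\qquad E_j^\star=\kappa_jE_j\quad(j=1,\dots,k).
\end{equation}
This covers the symmetric, skew-symmetric, Hermitian, skew-Hermitian, $\star$-even, $\star$-odd and $\star$-palindromic structures.

The symmetry adds one scalar quantity to~\eqref{fg}, namely
\[
h=x^\star Px+\sum_jw_j\,y_j^\star E_jy_j .
\]
We measure it by
\[
|h|_{\mathbb S}=\inf\Big\{\|a\|:\ a\in\C^{d+1},\ a_p^\star=\alpha_pa_{p'}\ \forall p,\ \sum_p\lambda^pa_p=h\Big\},
\]
with $\inf\emptyset=\infty$, and we define
\begin{equation}\label{beta}
\beta=\inf_{u\in\mathcal U,\ \|x\|=1}\max\big\{\|g\|,\ \|f\|/\nu,\ |h|_{\mathbb S}\big\}.
\end{equation}
The choice $y_j=0$, $a_p=x^\star A_px$ shows that $\beta$ is finite. The next lemma is the structured counterpart of Lemma~\ref{lem:rot}.

\begin{lemma}\label{lem:cong}
Let $E^\star=\kappa E$ and $(E')^\star=\kappa E'$, where $\kappa=\pm1$ and $\rank E'\le\rank E=r$. Suppose that $\epsilon=\|E-E'\|<\sigma\le\sigma_r(E)$, and put $\epsilon'=\epsilon/\sqrt{1-\epsilon/\sigma}$. For every unit vector $x$ there is $y\in\ran E^*$ with
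\[
y^\star Ey=x^\star E'x,\qquad \|E(x-y)\|\le\epsilon',\qquad \|Ey-E'x\|\le\epsilon'\|y\| .
\]
\end{lemma}

\begin{proof}
After a unitary $\star$-congruence, $E=\diag(\Lambda,0)$ with $\Lambda$ of order $r$ and $\|\Lambda^{-1}\|\le1/\sigma$. Let $[\,D\ \ F\,]$ be the first $r$ rows of $E-E'$. Define $K=(I-\Lambda^{-1}D)^{1/2}$ by the binomial series. Since $(\Lambda^{-1}D)^\star=D\Lambda^{-1}$, we have $K^\star\Lambda=\Lambda K$. Put
\[
T=[\,K\ \ {-K^{-1}\Lambda^{-1}F}\,].
\]
The first block row of $T^\star\Lambda T$ is $\Lambda KT=[\,\Lambda-D\ \ {-F}\,]$, which is also that of $E'$. By symmetry the first block columns agree as well. Both matrices have rank at most $r$ and an invertible leading block of order $r$, so $E'=T^\star\Lambda T$.

Write $(1-t)^{-1/2}=\sum_{m\ge0}\gamma_mt^m$, where $\gamma_m>0$. Then $1-\sqrt{1-t}=\sum_{m\ge0}\gamma_mt^{m+1}/(2m+2)$, and hence
\[
Y:=[\,\Lambda\ \ 0\,]-\Lambda T=\sum_{m\ge0}\gamma_m(D\Lambda^{-1})^m\Big[\,\frac{D}{2m+2}\ \ F\,\Big].
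\]
Thus $\|Y\|\le\epsilon'$. The vector $y=\left[\begin{smallmatrix}Tx\\0\end{smallmatrix}\right]$ satisfies $y^\star Ey=x^\star E'x$, $E(x-y)=\left[\begin{smallmatrix}Yx\\0\end{smallmatrix}\right]$ and $Ey-E'x=\kappa Y^\star Tx$.
\end{proof}

\begin{theorem}\label{thm:sym}
Let $G$ have a structure $\mathbb S$ of the form~\eqref{struct}, and let $\beta$ be given by~\eqref{beta}. Then
\[
\frac{\beta}{1+\beta/\sigma}\ \le\ \rk^{\mathbb S}(G,\lambda)\ \le\ 4\beta+\frac{2\beta^2}{\sigma}.
\]
If $\rk^{\mathbb S}(G,\lambda)\le\sigma/2$, then $\beta/\sqrt2\le\rk^{\mathbb S}(G,\lambda)\le8\beta/\sqrt2$.
\end{theorem}

\begin{proof}
Write $\epsilon=\rk^{\mathbb S}(G,\lambda)$. The lower bound is trivial if $\epsilon\ge\sigma$. Otherwise, take an optimal perturbation and a unit null vector $x$, and choose the $y_j$ by Lemma~\ref{lem:cong}. Then $h=\sum_p\lambda^px^\star\Delta A_px$, and the choice $a_p=x^\star\Delta A_px$ shows that $|h|_{\mathbb S}\le\epsilon$. Estimating $g$ by the lemma and $f$ by~\eqref{fres}, we obtain
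\begin{equation}\label{lowsym}
\beta\le\frac{\epsilon}{\sqrt{1-\epsilon/\sigma}}\le\frac{\epsilon}{1-\epsilon/\sigma}.
\end{equation}
This gives the lower bound.

For the upper bound, let $b>\beta$. Choose $u\in\mathcal U$ with $\|x\|=1$, and a vector $a$ admissible in the definition of $|h|_{\mathbb S}$, such that $\|g\|$, $\|f\|/\nu$ and $\|a\|$ are at most $b$. For a vector $v$, let $\tilde v=v$ if $\star=*$ and $\tilde v=\bar v$ if $\star=T$. Thus $v^\star=\tilde v^*$ and $\tilde v^\star=v^*$. Put
\[
f_0=(I-\tilde x\tilde x^*)f/\nu^2,\qquad c_p=\bar\lambda^pf_0,\qquad d_j=\kappa_j\bar w_jf_0 .
\]
Then $x^\star f_0=f_0^\star x=0$ and $\|f_0\|\le b/\nu$. Define
\[
\Delta A_p=a_p\tilde xx^*+c_px^*+\alpha_p\tilde xc_{p'}^\star,\qquad
Y_j=g_jx^*+\tilde y_jd_j^\star,
\]
and
\begin{equation}\label{congr}
E_j'=\kappa_j(E_j-Y_j)^\star E_j^+(E_j-Y_j),\qquad \Delta E_j=E_j-E_j' .
\end{equation}
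Direct calculation gives $\Delta A_p^\star=\alpha_p\Delta A_{p'}$. Also $(E_j^+)^\star=\kappa_jE_j^+$, so $\Delta G\in\mathbb S$, and clearly $\rank E_j'\le r_j$.

We check that $x$ is a null vector. Since $(E_j-Y_j)x=E_jy_j$ and $E_j^+E_jy_j=y_j$, we have
\[
E_j'x=E_jy_j-\bar w_j\|y_j\|^2f_0-\kappa_j(g_j^\star y_j)\tilde x,\qquad x^\star E_j'x=y_j^\star E_jy_j .
\]
Also $\Delta A_px=a_p\tilde x+c_p$. Modulo $\C\tilde x$, the vector $(G(\lambda)-\Delta G(\lambda))x$ therefore equals $f-\nu^2f_0$, which itself lies in $\C\tilde x$. Its component along $\tilde x$ is
\[
x^\star(G(\lambda)-\Delta G(\lambda))x=h-\sum_p\lambda^pa_p=0 .
\]
So the vector vanishes.

It remains to estimate the norm. The vectors $g_j$ and $\tilde y_j$ lie in $\ran E_j$. Hence $E_jE_j^+Y_j=Y_j$ and
\[
\Delta E_j=Y_j+\kappa_jY_j^\star-\kappa_jY_j^\star E_j^+Y_j .
\]
Since $d_j^\star x=0$, we have $\|Y_j\|^2\le\|g_j\|^2+\|y_j\|^2\|d_j\|^2$. With $\vartheta=\ell/\nu\le1$, it follows that
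\[
\sum_j\|Y_j\|^2\le(2-\vartheta^2)b^2,\qquad \sum_p\|\Delta A_p\|^2\le(1+2\vartheta)^2b^2 .
\]
Therefore
\[
\nrm{\Delta G}\le b\sqrt{(1+2\vartheta)^2+4(2-\vartheta^2)}+\frac{2b^2}\sigma
=b\sqrt{9+4\vartheta}+\frac{2b^2}\sigma\le4b+\frac{2b^2}\sigma .
\]
Now let $b\downarrow\beta$.

Finally, if $\epsilon\le\sigma/2$, then~\eqref{lowsym} gives $\beta\le\sqrt2\,\epsilon\le\sigma/\sqrt2$. Hence $\epsilon\le(4+\sqrt2)\beta\le8\beta/\sqrt2$.
\end{proof}

\begin{remark}
The number $\beta$ is tractable because the number of conditions in~\eqref{beta} does not depend on $k$. For given $b>0$, consider the system
\[
\|x\|^2=1,\quad \|g\|^2\le b^2,\quad \|f\|^2\le b^2\nu^2,\quad \|a\|^2\le b^2,\quad h=\sum_p\lambda^pa_p ,
\]
where $u\in\mathcal U$ and $a$ ranges over the real subspace $a_p^\star=\alpha_pa_{p'}$. It is solvable if $b>\beta$ and unsolvable if $b<\beta$. With slack variables it consists of six real quadratic equations. Grigoriev and Pasechnik~\cite[Corollary 1.6]{GP} showed that solvability of a fixed number of quadratic equations with rational coefficients is decidable in polynomial time. For data with rational real and imaginary parts, each step of a bisection for $\beta$ thus takes polynomial time.

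If $E_j$ is Hermitian positive semidefinite, then so is the matrix $E_j'$ in~\eqref{congr}. For Hermitian RMPs, Theorem~\ref{thm:sym} therefore remains valid when the semidefiniteness of the $E_j$ has to be preserved as well.
\end{remark}

For Hermitian RMPs and real $\lambda$, the test for $\beta$ is a linear matrix inequality in four unknowns.

\begin{corollary}
Let all $A_p$ and $E_j$ be Hermitian, let $\lambda$ and all $w_j(\lambda)$ be real, and let $b>0$. Then $\beta>b$ if and only if some nonnegative combination of the Hermitian forms
\[
\|f\|^2-b^2\nu^2,\qquad \|g\|^2-b^2\|x\|^2,\qquad h-b\ell\|x\|^2,\qquad -h-b\ell\|x\|^2
\]
is positive definite on $\mathcal U$.
\end{corollary}

\begin{proof}
Here $h$ is real and $|h|_{\mathbb S}=|h|/\ell$. Bounds on $x$ and $g$ bound $u$, so the infimum in~\eqref{beta} is attained. Thus $\beta\le b$ exactly when all four forms are nonpositive at some $u\ne0$; the second form ensures that $x\ne0$. Such a vector rules out a positive definite combination.

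Conversely, suppose that there is no such combination, and take $X$ from Theorem~\ref{thm:forms}(i). There is $\zeta\in[-b\ell,b\ell]$ such that the form $F=h-\zeta\|x\|^2$ satisfies $\tr(FX)=0$. Apply Theorem~\ref{thm:forms}(iii) to $F$ and the second form. The resulting vectors $u_l$ are nonzero, and the last three forms are nonpositive at each of them. The first form is nonpositive at one of them at least.
\end{proof}

\section{Rank-preserving vs unrestricted eigenvalue backward errors}\label{sec:compare}

The behaviour in Example~\ref{ex:intro} is typical of poles with a singular coefficient.

\begin{theorem}
Let $z_0$ be a pole of $w_1$ and of no other $w_j$, and let $r_1<n$. Put $G_0(z)=G(z)-w_1(z)E_1$, and let the columns of $U_0$ and $V_0$ be bases of $\ker E_1^*$ and $\ker E_1$. Then $\eta(G,\lambda)\to0$ as $\lambda\to z_0$. If $U_0^*G_0(z_0)V_0$ is nonsingular, then $\liminf_{\lambda\to z_0}\rk(G,\lambda)>0$.
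\end{theorem}

\begin{proof}
Testing on $\ker E_1$ gives $\sigma_n(G(\lambda))\le\|G_0(\lambda)\|$, so the first claim follows from~\eqref{unres}.

Suppose that $\lambda_m\to z_0$ and $\rk(G,\lambda_m)\to0$. Then there are unit vectors $x_m$ and matrices $B_m\to G_0(z_0)$ and $C_m\to E_1$ with $\rank C_m\le r_1$ and $(B_m+w_1(\lambda_m)C_m)x_m=0$. We may assume that $x_m\to x$. Since $|w_1(\lambda_m)|\to\infty$, we get $E_1x=0$. For large $m$ the rank of $C_m$ equals $r_1$, so $I-C_mC_m^+\to I-E_1E_1^+$. Passing to the limit in $(I-C_mC_m^+)B_mx_m=0$ gives $U_0^*G_0(z_0)x=0$. Hence $U_0^*G_0(z_0)V_0$ is singular.
\end{proof}

\begin{example}
We verify the bound in Example~\ref{ex:intro}. Let $E_1=\diag(1,0)$, $\nrm{\Delta G}\le1/4$ and $\rank(E_1-\Delta E_1)\le1$. The matrix $B=(I-\Delta A_0)^{-1}(E_1-\Delta E_1)$ is singular, and $\|B-E_1\|\le\sqrt2/3<1/2$. By the Bauer--Fike theorem and continuity, its eigenvalues are $0$ and a number at distance less than $1/2$ from $1$. If $\lambda\ne0$ is an eigenvalue of the perturbed RMP, then $-\lambda$ is an eigenvalue of $B$, and so $|\lambda|>1/2$.
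\end{example}

At real $\lambda$, Hermitian structure does not increase the unrestricted backward error~\cite[Section 5]{PS22}. Under the rank condition it can increase the error by an arbitrarily large factor.

\begin{example}
Let $\omega\ge2$, $\lambda=0$ and
\[
G(z)=\diag(1,\omega)+\frac{\omega}{1-z}\,e_2e_2^T .
\]
With $t=\sqrt{2/\omega}$, we claim that
\[
\eta=\eta^{\rm Herm}=(1+\omega^2)^{-1/2},\qquad t/4\le\rk\le t+t^2,\qquad \rk^{\rm Herm}=1 .
\]
The three errors thus have the orders $\omega^{-1}$, $\omega^{-1/2}$ and $1$.

The first value is~\eqref{unres}. Replacing $e_2e_2^T$ by $(e_2+te_1)(e_2-te_1)^T$ makes $G(0)$ singular, which gives the upper bound on $\rk$. For the lower bound we may assume that $\epsilon=\rk\le1/4$. By~\eqref{minor}, the diagonal entries of the optimally perturbed matrix have moduli at least $\frac34-2\omega\epsilon^2$ and $\omega$. Its off-diagonal entries have moduli at most $2\omega\epsilon$. Singularity forces $6\omega\epsilon^2\ge\frac34$, that is, $\epsilon\ge t/4$.

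Finally, a rank-preserving Hermitian perturbation of norm less than $1$ leaves $A_0$ positive definite and $E_1$ positive semidefinite, so it cannot make $G(0)$ singular. The perturbation $\Delta A_0=e_1e_1^T$, $\Delta E_1=0$ has norm $1$ and does.
\end{example}

\section{Conclusion}

Keeping the ranks of the rational terms changes both the size and the complexity of the eigenvalue backward error. Without symmetry, the error has an exact formula for one rational term and is determined within a factor $4$ in general, while every constant factor below $\sqrt{8/(4+\pi)}$ is NP-hard. For the ten symmetry structures of~\cite{PS22}, it is determined within a factor $8$ as long as it does not exceed $\sigma/2$. We have not determined the best efficiently attainable factor, nor whether a constant factor is attainable for larger structured errors.

\begin{thebibliography}{99}

\bibitem{BE} A. Beck and Y. C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, SIAM J. Optim., 17 (2006), pp. 844--860.

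\bibitem{Beh} N. Behera, Backward error of matrix rational function, arXiv:2105.13181.

\bibitem{BKMS} S. Bora, M. Karow, C. Mehl and P. Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 453--475.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput., 13 (2017); arXiv:1412.4413.

\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal., 7 (1970), pp. 1--46.

\bibitem{GR} M. Gnazzo and L. Robol, Backward errors for multiple eigenpairs in structured and unstructured nonlinear eigenvalue problems, arXiv:2405.06327.

\bibitem{GP} D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity, 14 (2005), pp. 20--52.

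\bibitem{HZ} Y. Huang and S. Zhang, Complex matrix decomposition and quadratic programming, Math. Oper. Res., 32 (2007), pp. 758--768.

\bibitem{LPSB} D. Lu, A. Prajapati, P. Sharma and S. Bora, Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotient, arXiv:2407.03784.

\bibitem{LSTZ} Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng and S. Zhang, Approximation bounds for quadratic optimization with homogeneous quadratic constraints, SIAM J. Optim., 18 (2007), pp. 1--28.

\bibitem{Par} S. Parrott, On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem, J. Funct. Anal., 30 (1978), pp. 311--328.

\bibitem{PS22} A. Prajapati and P. Sharma, Structured eigenvalue backward errors for rational matrix polynomials with symmetry structures, arXiv:2208.13420.

\bibitem{PS24} A. Prajapati and P. Sharma, Structured singular values and their application in computing eigenvalue backward errors of the Rosenbrock system matrix, arXiv:2405.11974.

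\bibitem{SR} K. C. Sou and A. Rantzer, On generalized matrix approximation problem in the spectral norm, Linear Algebra Appl., 436 (2012), pp. 2331--2341.

\end{thebibliography}

\end{document}
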